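# How Much Can Initialization Do? The Least Variance of Activation Lengths in Deep ReLU Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanin and Rolnick showed that in a deep ReLU net with independent weights, the variance of the activation length is exponential in $\beta$, the sum of the reciprocals of the layer widths. We ask how much of this is due to the architecture and how much to independence. We optimize over all rotation-invariant initializations, allowing arbitrary dependence between neurons and between layers. For wide nets, the normalized second moment of the output length is always at least $e^{(3-8/\pi-o(1))\beta}$, and the constant $3-8/\pi\approx0.45$ is sharp. Gaussian and orthogonal weights have constants $5$ and $3$. When widths do not increase, the optimal weight vectors of each layer form a randomly rotated regular simplex. For layers that widen, we determine the optimum to within one neuron, using a new weighted form of the Welch bound. We also show that the bound governs typical fluctuations, and we find the exact trade-off between the variance of lengths and the variance of derivatives.

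## 1 Introduction

Let $M_j$ be the squared length of the activations in layer $j$ of a depth-$d$ ReLU net, divided by the width $n_j$. Hanin and Rolnick [14] isolate two ways in which a net can be badly scaled before training begins:

- **(FM1):** The mean of $M_d$ is exponentially large or small.
- **(FM2):** The variance of the lengths $M_1,\dots,M_d$ is exponentially large.

For independent symmetric weights, they prove that variance $2/\text{fan-in}$ removes FM1, while FM2 is governed by $\beta=\sum_j1/n_j$. They therefore attribute FM1 to initialization and FM2 to architecture. However, their proof of FM2 uses the independence of the neurons in a layer, which is itself a choice of initialization. This suggests a question. *For a given architecture, how much of FM2 can be removed by correlating the weights, and which initialization removes the most?*

Some restriction is needed, since identity matrices preserve the length of every nonnegative vector. We require only that a layer have no preferred directions in its input space, and we call such initializations *isotropic*. He normal [15] and orthogonal [21] weights are examples. Biases are zero throughout. We prove the following.

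- **FM2 cannot be removed.** For every architecture and every isotropic initialization, the normalized second moment of $M_d$ is at least exponential in $\beta$. The sharp constant in the exponent is $h=3-8/\pi$.
- **About nine tenths of the usual exponent can be removed.** At constant width, the optimal weight matrix is a random orthogonal matrix with its column means subtracted. For the same variance, it allows a wide net to be $11$ times deeper than He initialization does, and $6.6$ times deeper than orthogonal initialization does.
- **Each layer has an explicit cost.** We find it exactly unless the layer has between $m+2$ and $2m-1$ neurons, where $m$ is the fan-in. In that range we find it to within one neuron.
- **Lengths and derivatives compete.** The sharp constant for derivatives is $2$, and a different initialization attains it.

## 2 Related Work

For independent weights, the role of $\beta$ was found in [12, 14]. Hanin and Nica [13] proved log-normal limits with variance $5\beta$. Pennington et al. [17] showed that orthogonal weights do not give ReLU nets dynamical isometry. Day, Kahn and Roberts [9] computed, to first order in $1/n$, that fluctuations in orthogonal ReLU nets still grow like $d/n$. See also [11] on finite-width orthogonal nets. Kogler et al. [16] prove limit theorems for leaky ReLU nets and use them to choose the scale of the weights. These works analyze given ensembles. We know of no earlier lower bound for FM2 over a class of dependent initializations, and no earlier identification of an optimal one.

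The "looks-linear" initializations [3, 6] use pairs of opposite neurons. With orthogonal blocks they preserve length exactly, by aligning consecutive layers so that the net is linear. They are not isotropic. We borrow the opposite pairs from them.

The closest idea to our construction is the simplex random features of Reid et al. [19]. They use a randomly rotated simplex with independent random row lengths, and prove it optimal for estimating the Gaussian kernel among couplings whose directions are independent of those lengths. Our objective is different, and we optimize over lengths and directions together, for any number of rows. Subtracting the mean pre-activation is also one step of layer normalization [2].

Our proofs reduce to minimizing an energy for the degree-two arc-cosine kernel of Cho and Saul [7]. For at most $m+1$ vectors in $\mathbb R^m$, the classical tangent-line argument suffices (see [8], and [4] for weighted points). The range between $m+2$ and $2m$ needs more. Other objectives have recently been studied in that range [1, 23], and the union of pairs and a simplex that we use appears, without weights, in [23]. Our tool there is a strengthening of the Welch bound [22]. Its proof starts from the projection onto the kernel of a Gram matrix, a device of Bukh and Cox [5] that Glazyrin and Park [10] applied to frame energies.

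## 3 Results

This section explains the results informally. Precise versions are in §5, and proofs are in the appendices.

### 3.1 FM2 for Isotropic Initializations: The Effect of Architecture

**Theorem 1 (FM2 is unavoidable (informal)).** *In a wide net with any isotropic initialization, $\mathbb E[M_d^2]/\mathbb E[M_d]^2$ is at least about $e^{h\beta}$, where $h=3-8/\pi$. Moreover, $\log M_d$ is no more concentrated than a Gaussian of variance $h\beta$.*

To see where $h$ comes from, let $z$ be a standard Gaussian pre-activation, and write $2\,\mathrm{ReLU}(z)^2=z^2+z|z|$. The variance of this quantity splits as
$$5=2+\frac8\pi+\Big(3-\frac8\pi\Big).$$
The first term comes from $z^2$. It disappears if the pre-activations have a fixed sum of squares, as they do for orthogonal weights. The second comes from the component of $z|z|$ linear in $z$. It disappears if the pre-activations sum to zero. The third can be cancelled by pairing each neuron with an opposite one. At constant width, however, pairing lowers the rank of the layer, and this costs more than it saves.

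The bound for a single layer also has a meaning without isotropy. Suppose that a random layer preserves the mean normalized length of every input. Averaging over the input direction is the same as rotating the layer at random. Hence some input has at least the optimal isotropic variance.

### 3.2 Minimizing FM2: The Simplex Initialization

At constant width $n$, the *simplex initialization* is
$$W_j=\sqrt{\frac{2n}{n-1}}\Big(I-\frac1n\mathbf 1\mathbf 1^{T}\Big)O_j,$$
where the $O_j$ are independent Haar orthogonal matrices. Each weight is symmetric with variance $2/\text{fan-in}$, as [14] recommends. Only independence has been given up.

**Theorem 2 (The cost of a layer (informal)).** *For a layer with $m$ inputs and $n$ neurons, the least relative variance of the output length is, to leading order,*
$$\frac{2+h}{n}-\frac2m\quad(n\le m),\qquad \frac{2h\,(2m-n)}{m\,((2-h)m+hn)}\quad(m\le n\le2m),\qquad 0\quad(n\ge2m).$$
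*These values are attained by a regular simplex, together with opposite pairs when the layer widens.*

The gain is large even in small nets. With $40$ layers and all widths equal to $20$, the exact formulas give $\mathbb E[M_d^2]/\mathbb E[M_d]^2\approx7523$ for He normal weights, $166$ for orthogonal weights, and $2.72$ for the simplex.

### 3.3 FM2 for Derivatives

Let $T_d$ be the normalized squared length of a directional derivative of the output, after removing its component along the output itself. The *antipodal initialization* uses $n/2$ random orthogonal rows together with their negatives. The table gives the constant $c$ for which the normalized second moment tends to $e^{c\beta}$ at large constant width.

| Initialization | Length $M_d$ | Derivative $T_d$ |
|---|---|---|
| He normal | $5$ | $5$ |
| Orthogonal | $3$ | $3$ |
| Antipodal | $2$ | $2$ (optimal) |
| Simplex | $3-8/\pi\approx0.45$ (optimal) | $3-2/\pi\approx2.36$ |

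**Theorem 3 (Lengths against derivatives (informal)).** *Among initializations that randomly rotate fixed matrices, the optimal pairs of constants form the line segment joining the last two rows of the table.*

## 4 Notation

Fix widths $n_0\ge1$ and $n_1,\dots,n_d\ge2$, and a nonzero input $\mathrm{act}^{(0)}\in\mathbb R^{n_0}$. Set
$$\mathrm{act}^{(j)}=\mathrm{ReLU}\big(W_j\,\mathrm{act}^{(j-1)}\big),\qquad M_j=\frac{\|\mathrm{act}^{(j)}\|^2}{n_j},\qquad \widehat{\mathrm{Var}}[M]=\frac1d\sum_{j=1}^dM_j^2-\Big(\frac1d\sum_{j=1}^dM_j\Big)^2 .$$
For derivatives, fix a vector $\xi^{(0)}$ that is not a multiple of the input. Let $D_j$ be the diagonal $0$–$1$ matrix marking the positive entries of $\mathrm{act}^{(j)}$, and set
$$\xi^{(j)}=D_jW_j\xi^{(j-1)},\qquad T_j=\frac1{n_j}\,\mathrm{dist}\big(\xi^{(j)},\mathbb R\,\mathrm{act}^{(j)}\big)^2 .$$

**Definition 1 (Isotropic initializations).** A joint law of $(W_1,\dots,W_d)$ is *isotropic* if it is unchanged when each $W_j$ is multiplied on the right by its own fixed orthogonal matrix. Equivalently, it is the law of $(A_1O_1,\dots,A_dO_d)$, where the $O_j$ are independent Haar orthogonal matrices, independent of $(A_1,\dots,A_d)$. We call the $A_j$ the *shapes*. Their joint law is arbitrary.

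For a nonzero $n\times m$ matrix $A$ and a uniform unit vector $u\in\mathbb R^m$, put
$$Y_A=\frac{2m}{\|A\|_F^2}\|\mathrm{ReLU}(Au)\|^2,\qquad V(A)=\mathrm{Var}[Y_A],\qquad v(m,n)=\min_{A\ne0}V(A).$$
The symmetry $u\mapsto-u$ gives $\mathbb E[Y_A]=1$. We abbreviate $v_j=v(n_{j-1},n_j)$ and $h=3-8/\pi$. We also define
$$K(t)=(1+2t^2)\Big(1+\frac2\pi\arcsin t\Big)+\frac6\pi t\sqrt{1-t^2},\qquad s_k=\frac{6+(k-1)K\big(-\frac1{k-1}\big)}{k}-1\quad(k\ge2).$$
All regular simplices below are centered at the origin.

**Definition 2 (Simplex and antipodal initializations).** The shape $\Delta_{m,n}$ has $n$ rows in $\mathbb R^m$ and is scaled so that $\|\Delta_{m,n}\|_F^2=2n$.

1. If $n\le m+1$, its rows are the vertices of a regular simplex.
2. If $m+1<n\le2m$, its rows are $n-m-1$ opposite pairs along distinct coordinate axes, and the $k=2m-n+2$ vertices of a regular simplex in the other $k-1$ coordinates. The pairs all have the same total squared length, and the simplex has $2/s_k$ times that amount.
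3. If $n>2m$, start from $\Delta_{m,2m}$ and replace one row $a$ by $n-2m+1$ copies of $a/\sqrt{n-2m+1}$.

The *simplex initialization* has shapes $\Delta_{n_{j-1},n_j}$. When each $n_j$ is even and at most $2n_{j-1}$, the *antipodal initialization* has shapes with rows $\pm\sqrt2\,e_i$, $1\le i\le n_j/2$.

The letter $C$ and the constants in $O(\cdot)$ are absolute.

## 5 Formal statements

We first treat one layer. Write
$$\psi(m,n)=\frac{2h\,(2m-n)}{(m+2)\,\big((2-h)m+hn\big)}.$$

**Theorem 4.** *Let $m\ge1$ and $n\ge2$.*

1. *If $n\le m+1$, then $v(m,n)=(ms_n-2)/(m+2)$. The minimizers are exactly the matrices whose rows are the vertices of a regular simplex.*
2. *If $m+1<n<2m$, then $\psi(m,n)\le v(m,n)\le V(\Delta_{m,n})\le\psi(m,n-1)$.*
3. *If $n\ge2m$, then $v(m,n)=V(\Delta_{m,n})=0$.*

*In all cases, $V(\Delta_{m,n})\le5/n$ and $V(\Delta_{m,n})\le v(m,n)+4/n^2$. Also, $v(n,n)=h/n+O(n^{-2})$.*

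The lower bound in part 2 rests on the following inequality. The case $\eta=0$ is the Welch bound.

**Proposition 1.** *Let $x_1,\dots,x_n$ be unit vectors in $\mathbb R^m$, and let $t_{ik}=\langle x_i,x_k\rangle$. For all $w_i\ge0$ and $0\le\eta\le1$,*
$$(1+\eta)\sum_iw_i^2+\sum_{i\ne k}w_iw_k\big(t_{ik}^2-\eta|t_{ik}|^3\big)\ \ge\ \frac{(1+\eta)\big(\sum_iw_i\big)^2}{(1-\eta)m+\eta n}.$$
*The constant is sharp whenever $m\le n\le2m$.*

A layer that doubles the width costs nothing. The next theorem shows that no arrangement of widths can exploit this to avoid the sum of reciprocals.

**Theorem 5.** *For every architecture and every isotropic initialization with $0<\mathbb E[M_d]<\infty$,*
$$\frac{\mathbb E[M_d^2]}{\mathbb E[M_d]^2}\ \ge\ \prod_{j=1}^d(1+v_j)\ \ge\ e^{-1/n_0}\prod_{j=0}^{d-1}\Big(1+\frac h{n_j+2}\Big).\tag{1}$$
*The simplex initialization has $\mathbb E[M_d]=M_0$. If $n_j\le n_{j-1}+1$ for all $j$, it attains the first bound, and equality forces the rows of every $W_j$ to form a regular simplex almost surely. If all widths equal $n\to\infty$ and $d/n\to\beta$, the minimum tends to $e^{h\beta}$.*

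**Corollary 1 (Empirical variance).** *Suppose that the layers are independent and isotropic, with $\mathbb E\|W_j\|_F^2=2n_j$, and that $M_0=1$. Then*
$$\mathbb E\big[\widehat{\mathrm{Var}}[M]\big]\ \ge\ \sum_{j=1}^d\frac{(j-1)(d-j+1)}{d^2}\,v_j\prod_{i<j}(1+v_i).$$
*If $n_j\le n_{j-1}+1$ for all $j$, the simplex initialization attains equality. If all widths equal $n\to\infty$ and $d/n\to\beta>0$, the bound tends to $\big((\tau-2)e^\tau+\tau+2\big)/\tau^2$, where $\tau=h\beta$.*

A large second moment could be caused by rare events. The next result shows that typical fluctuations are unavoidable too. It needs no moment assumption.

**Theorem 6.** *Consider a sequence of architectures with $\min_{j\ge1}n_j\to\infty$ and $\sum_jv_j\to\sigma^2\in(0,\infty)$. For any isotropic initializations and any $t>0$,*
$$\limsup\ \sup_{c\in\mathbb R}\mathbb P\big(|\log M_d-c|\le t\big)\ \le\ \mathbb P\big(|\mathcal N(0,\sigma^2)|\le t\big).$$
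*For the simplex initialization, $\log(M_d/M_0)$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$, so equality holds for every $t$.*

Our last result concerns derivatives.

**Theorem 7.** *Let $n_0\ge2$ and $n_1,\dots,n_d\ge6$.*

1. *Every isotropic initialization with $0<\mathbb E[T_d]<\infty$ satisfies*
$$\frac{\mathbb E[T_d^2]}{\mathbb E[T_d]^2}\ \ge\ \prod_{j=1}^d\frac{(n_{j-1}-1)(n_j+2)}{(n_{j-1}+1)(n_j-2)}.$$
*The antipodal initialization attains equality whenever it is defined.*

2. *Consider a sequence of architectures with $\min_{j\ge0}n_j\to\infty$ and $\sum_j1/n_j\to\beta\in(0,\infty)$, with deterministic shapes. If $\mathbb E[M_d^2]/\mathbb E[M_d]^2\to e^{a\beta}$ and $\mathbb E[T_d^2]/\mathbb E[T_d]^2\to e^{b\beta}$, then*
$$a\ge3-\frac8\pi,\qquad b\ge2,\qquad(\pi-2)\,a+(8-\pi)\,b\ge12.$$
*Every point of the segment from $(3-8/\pi,\,3-2/\pi)$ to $(2,2)$ is attained at constant even width by mixing simplex and antipodal layers.*

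## 6 Conclusion

The sum of reciprocal widths obstructs every isotropic initialization, so in this sense FM2 does belong to the architecture. The constant in front of that sum depends heavily on the initialization. A rank-one change to orthogonal weights, followed by rescaling, brings it down to its least possible value.

Our results concern the net at initialization, and we have not tested their effect on training. Two mathematical questions remain open. We do not know whether $\Delta_{m,n}$ is exactly optimal for $m+1<n<2m$. We also do not know whether, at finite width, the simplex minimizes $\mathbb E[f(Y_A)]$ for every convex $f$.

## A Proof of Proposition 1

By continuity, we may assume that $0<\eta<1$ and that all $w_i>0$. Let $G_{ik}=\sqrt{w_iw_k}\,t_{ik}$, and let $P$ be the orthogonal projection onto the range of $G$. Put $p_i=P_{ii}$ and $q_i=1-p_i$, so that $\sum_ip_i\le m$. The relations $P^2=P$, $PG=G$ and $I-P\succeq0$ give, respectively,
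$$\sum_{k\ne i}P_{ik}^2=p_iq_i,\qquad\sum_{k\ne i}P_{ik}G_{ik}=w_iq_i,\qquad P_{ik}^2\le q_iq_k\quad(i\ne k).\tag{2}$$

The main step is to split each cubic term between its two indices. Let
$$\varphi(x)=\frac{\eta+x}{1+\eta x},\qquad x>0.$$
Then $\varphi$ is increasing, $\varphi(x)/x$ is decreasing, and $\varphi(y)\varphi(1/y)=1$. Treating the cases $x\ge1/y$ and $x<1/y$ separately, we obtain
$$\varphi(x)\varphi(y)=\frac{\varphi(x)}{\varphi(1/y)}\ge\min(1,xy).\tag{3}$$

Write $i\sim k$ if $i\ne k$ and $P_{ik}G_{ik}\ne0$. For such a pair, $q_i,q_k>0$ by (2), and we set
$$\alpha_{ik}=\frac{|G_{ik}|\,q_i}{|P_{ik}|\,w_i}.$$
By (2), $\alpha_{ik}\alpha_{ki}=t_{ik}^2q_iq_k/P_{ik}^2\ge t_{ik}^2$. Since also $t_{ik}^2\le1$, (3) gives
$$|t_{ik}|\le\sqrt{\varphi(\alpha_{ik})\varphi(\alpha_{ki})}\le\tfrac12\big(\varphi(\alpha_{ik})+\varphi(\alpha_{ki})\big).$$
Note that $1-\eta\varphi(x)=(1-\eta^2)/(1+\eta x)$. Dropping the nonnegative terms with $i\not\sim k$ and using the symmetry of $G$, we find
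$$\sum_{i\ne k}G_{ik}^2\big(1-\eta|t_{ik}|\big)\ \ge\ (1-\eta^2)\sum_i\sum_{k\sim i}\frac{G_{ik}^2}{1+\eta\alpha_{ik}}.\tag{4}$$

Fix $i$ with $q_i>0$, and let $z_i=\sum_{k\sim i}|P_{ik}G_{ik}|$. By (2), $z_i\ge w_iq_i$. The Cauchy–Schwarz inequality gives
$$\sum_{k\sim i}\frac{G_{ik}^2}{1+\eta\alpha_{ik}}\ \ge\ \frac{z_i^2}{\sum_{k\sim i}P_{ik}^2(1+\eta\alpha_{ik})}\ \ge\ \frac{z_i^2}{p_iq_i+\eta q_iz_i/w_i}\ \ge\ \frac{w_i^2q_i}{p_i+\eta q_i}.$$
The last step holds because the preceding fraction is increasing in $z_i$. The resulting bound is trivial when $q_i=0$. Substituting it into (4), we see that the left side of the proposition is at least
$$(1+\eta)\sum_iw_i^2\Big(1+\frac{(1-\eta)q_i}{p_i+\eta q_i}\Big)=(1+\eta)\sum_i\frac{w_i^2}{(1-\eta)p_i+\eta}.$$
One more use of Cauchy–Schwarz, with $\sum_ip_i\le m$, proves the inequality.

For $m\le n\le2m$, equality holds for $n-m$ opposite pairs and $2m-n$ single vectors along distinct coordinate axes. Each paired vector has weight $1/2$, and each single vector has weight $1/(1+\eta)$. ∎

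## B Proof of Theorem 4

**The kernel.** Let $X,X'$ be standard Gaussians with correlation $t$. Since $2X_+^2=X^2+X|X|$,
$$4\,\mathbb E\big[X_+^2(X')_+^2\big]=1+2t^2+q(t),\qquad q(t)=\mathbb E\big[X|X|\,X'|X'|\big].$$
Gaussian integration by parts gives $\frac d{dt}\mathbb E[f(X)f(X')]=\mathbb E[f'(X)f'(X')]$. Hence $q(0)=0$, $q'(0)=8/\pi$, and
$$q''(t)=4\,\mathbb E[\operatorname{sgn}X\operatorname{sgn}X']=\frac8\pi\arcsin t.$$
Integrating twice shows that $4\,\mathbb E[X_+^2(X')_+^2]=K(t)$, and that
$$K(t)=1+\frac8\pi t+2t^2+r(t),$$
where $r$ is a power series in $t^3,t^5,\dots$ with nonnegative coefficients. Since $K(1)=6$, we have $r(1)=h$, and therefore
$$|r(t)|\le h|t|^3\qquad(|t|\le1).\tag{5}$$
Also, $K'(t)=16\,\mathbb E[X_+X'_+]\ge0$, and $0<K''(t)\le8$ for $t>-1$.

**The energy.** Scale $A$ so that $\|A\|_F^2=2$. Write its rows as $\sqrt{2w_i}\,x_i$, where the $x_i$ are unit vectors and $\sum_iw_i=1$. Let $t_{ik}=\langle x_i,x_k\rangle$. For a standard Gaussian $g\in\mathbb R^m$, let $F(g)=\|\mathrm{ReLU}(Ag)\|^2$. Then $\mathbb E[F]=1$, and
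$$S:=\mathrm{Var}[F]=\sum_{i,k}w_iw_kK(t_{ik})-1=\frac8\pi\Big\|\sum_iw_ix_i\Big\|^2+\sum_{i,k}w_iw_k\big(2t_{ik}^2+r(t_{ik})\big).\tag{6}$$
Since $F$ is the product of the independent variables $\|g\|^2/m$ and $Y_A$,
$$1+V(A)=\frac m{m+2}(1+S),\qquad\text{that is,}\qquad V(A)=\frac{mS-2}{m+2}.\tag{7}$$
It remains to minimize $S$. For a regular simplex with $k$ vertices, (6) gives
$$S=s_k=\frac2{k-1}+\frac{h-(k-1)\,r\big(\frac1{k-1}\big)}{k}\ \le\ \frac{2+h}{k-1}.\tag{8}$$

**Part 1.** Let $\ell$ be the tangent line to $K$ at $t_0=-1/(n-1)$. Its slope is nonnegative, and $K\ge\ell$ with equality only at $t_0$. Thus
$$1+S\ \ge\ \ell(0)+K'(t_0)\Big\|\sum_iw_ix_i\Big\|^2+\big(K(1)-\ell(1)\big)\sum_iw_i^2\ \ge\ \ell(0)+\frac{K(1)-\ell(1)}n.$$
Equality forces $w_i=1/n$ for all $i$ and $t_{ik}=t_0$ for all $i\ne k$, so the rows form a regular simplex. Conversely, a regular simplex fits in $\mathbb R^m$ when $n\le m+1$, and it gives equality in both steps.

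**Part 2.** Let $B(n)=(2-h)m+hn$. By (5), (6) and Proposition 1 with $\eta=h/2$,
$$S\ge\frac{2(2+h)}{B(n)}.$$
By (7), this says that $V(A)\ge\psi(m,n)$.

For the upper bound, suppose that the rows form mutually orthogonal regular simplices, the $i$th having $k_i$ vertices and total weight $\omega_i$. Then (6) gives $S=\sum_i\omega_i^2s_{k_i}$. An opposite pair is a simplex with $s_2=2$, and in $\Delta_{m,n}$ the weight $\omega_i$ is proportional to $1/s_{k_i}$. So for this shape, by (8),
$$\frac1S=\frac{n-m-1}2+\frac1{s_{2m-n+2}}\ \ge\ \frac{n-m-1}2+\frac{2m-n+1}{2+h}=\frac{B(n-1)}{2(2+h)}.$$
By (7), $V(\Delta_{m,n})\le\psi(m,n-1)$.

**Part 3.** Up to scale, the rows of $\Delta_{m,2m}$ are $\pm e_1,\dots,\pm e_m$, so $Y_A$ is constant. Splitting a row as in Definition 2 does not change $Y_A$.

**The remaining estimates.** We always have $V\le S$. For $\Delta_{m,n}$, we have $S\le(2+h)/(n-1)\le5/n$ in part 1. In part 2, $B(n-1)\ge2m$, so $S\le(2+h)/m\le5/n$. The gap in part 2 is at most
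$$\frac{2h(2+h)}{B(n)B(n-1)}\le\frac1{m^2}\le\frac4{n^2}.$$
Finally, (5), (7) and (8) give $v(n,n)=h/n+O(n^{-2})$. ∎

## C Proofs of Theorem 5 and Corollary 1

Let $u_j$ be $O_j$ applied to the direction of $\mathrm{act}^{(j-1)}$, or to a fixed unit vector if $\mathrm{act}^{(j-1)}=0$. Given the shapes and $O_1,\dots,O_{j-1}$, the vector $u_j$ is uniform. So the $u_j$ are independent of one another and of the shapes. By the homogeneity of ReLU,
$$M_j=M_{j-1}\,\kappa_jY_j,\qquad\kappa_j=\frac{\|A_j\|_F^2}{2n_j},\tag{9}$$
where, given the shapes, the $Y_j$ are independent with the laws of $Y_{A_j}$. If some $A_j=0$, then $M_d=0$, and this event contributes nothing to the moments. Hence
$$\mathbb E[M_d^2]=M_0^2\,\mathbb E\prod_j\kappa_j^2\big(1+V(A_j)\big)\ \ge\ M_0^2\,\Big(\mathbb E\prod_j\kappa_j\Big)^2\prod_j(1+v_j)=\mathbb E[M_d]^2\prod_j(1+v_j).$$
Equality holds exactly when $\prod_j\kappa_j$ is constant and $V(A_j)=v_j$ for all $j$, almost surely. The simplex initialization has $\kappa_j=1$. The claims about equality and about constant width now follow from Theorem 4.

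For the second bound in (1), use $r(t)\ge-ht^2$ in the off-diagonal terms of (6). The Welch bound then gives
$$S\ \ge\ (2-h)\sum_{i,k}w_iw_kt_{ik}^2+2h\sum_iw_i^2\ \ge\ \frac{2-h}m+\frac{2h}n.$$
Put $\Gamma(n)=1+(2+h)/n$ and $\theta=2h/(2+h)$. Then
$$1+S\ge(1-\theta)\Gamma(m)+\theta\,\Gamma(n)\ge\Gamma(m)^{1-\theta}\Gamma(n)^\theta.$$
By (7),
$$1+v(m,n)\ \ge\ \Big(1+\frac h{m+2}\Big)\Big(\frac{\Gamma(n)}{\Gamma(m)}\Big)^\theta.$$
The last factor telescopes over the layers, and $(\Gamma(n_d)/\Gamma(n_0))^\theta\ge e^{-2h/n_0}\ge e^{-1/n_0}$. This proves Theorem 5.

In Corollary 1, the factors $\kappa_jY_j$ are independent, with mean $1$ and second moment at least $1+v_j$. So for $i<k$,
$$\mathbb E\big[(M_k-M_i)^2\big]\ \ge\ \prod_{l\le i}(1+v_l)\Big(\prod_{i<j\le k}(1+v_j)-1\Big)=\sum_{i<j\le k}v_j\prod_{l<j}(1+v_l).$$
Equality holds for the simplex initialization when $n_j\le n_{j-1}+1$ for all $j$. Now use
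$$\widehat{\mathrm{Var}}[M]=\frac1{d^2}\sum_{1\le i<k\le d}(M_k-M_i)^2,$$
and note that exactly $(j-1)(d-j+1)$ pairs satisfy $i<j\le k$. At constant width, the bound converges as a Riemann sum to $\int_0^1x(1-x)\,\tau e^{\tau x}\,dx$, which has the stated value. ∎

## D Proof of Theorem 6

We need a fourth moment bound that is uniform over shapes. We use Pisier's inequality [18]: if $f$ is locally Lipschitz and integrable, and $g$ is a standard Gaussian vector, then
$$\mathbb E\big[(f(g)-\mathbb Ef(g))^4\big]\le C\,\mathbb E\|\nabla f(g)\|^4.$$

**Lemma 1.** *In the notation of Appendix B,*
$$\|A\|_{\mathrm{op}}^4\le2S,\qquad\mathbb E\|\nabla F\|^4\le CS^2,\qquad\mathbb E\big[(Y_A-1)^4\big]\le CS^2.$$

*Proof.* Let $\Phi=\sum_{i,k}w_iw_kt_{ik}^2=\frac14\|A^TA\|_F^2$. For every integer $p\ge1$,
$$\sum_{i,k}w_iw_kt_{ik}^p=\Big\|\sum_iw_ix_i^{\otimes p}\Big\|^2\ge0.$$
So (6) gives
$$S\ge\frac8\pi\Big\|\sum_iw_ix_i\Big\|^2+2\Phi.\tag{10}$$
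In particular, $\|A\|_{\mathrm{op}}^4\le4\Phi\le2S$.

Next, $\nabla F=2A^T\mathrm{ReLU}(Ag)$. Using $K'(0)=8/\pi$ and $0\le K''\le8$, we get
$$\mathbb E\|\nabla F\|^2=\sum_{i,k}w_iw_k\,t_{ik}K'(t_{ik})\le\frac8\pi\Big\|\sum_iw_ix_i\Big\|^2+8\Phi\le4S.$$
The function $\|\nabla F\|$ is Lipschitz with constant $2\|A\|_{\mathrm{op}}^2\le\sqrt{8S}$. Pisier's inequality for this function gives $\mathbb E\|\nabla F\|^4\le CS^2$. The same inequality for $F$ gives $\mathbb E[(F-1)^4]\le CS^2$. Finally, $Y_A=\mathbb E\big[F\mid g/\|g\|\big]$, so Jensen's inequality gives the last bound. ∎

Write $Q(X)=\sup_c\mathbb P(|X-c|\le t)$, allowing $X$ to take the value $-\infty$. Removing an independent summand from $X$ cannot decrease $Q$. By conditioning on the shapes and using (9), it suffices to bound $Q(\sum_j\log Y_j)$ for an arbitrary sequence of deterministic nonzero shapes.

Let $V_j$ and $S_j$ be the values of $V$ and $S$ for $A_j$, and let $n_*=\min_{j\ge1}n_j$. By the second bound in (1), $\sum_j1/n_j$ stays bounded. By (6) and (7),
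$$V_j\le S_j\le\min\big(5,\ 3V_j+2/n_{j-1}\big).$$

**Step 1: layers of small variance.** Suppose that the sets $J\subset\{2,\dots,d\}$ satisfy $\max_JV_j\to0$ and $\sum_JV_j\to\sigma^2$. Then $\max_JS_j\to0$ and $\sum_JS_j$ is bounded. So Lemma 1 gives $\sum_J\mathbb E[(Y_j-1)^4]\to0$.

By Lyapunov's theorem, $\sum_J(Y_j-1)$ converges in law to $\mathcal N(0,\sigma^2)$. The same fourth moment bound shows that $\sum_J(Y_j-1)^2\to\sigma^2$ and $\max_J|Y_j-1|\to0$ in probability. Expanding the logarithm, we obtain
$$\sum_{j\in J}\log Y_j\ \Longrightarrow\ \mathcal N(-\sigma^2/2,\sigma^2).\tag{11}$$
For the simplex initialization, Theorem 4 shows that $J=\{2,\dots,d\}$ qualifies and that $Y_1\to1$ in $L^2$. This proves the second assertion of the theorem.

**Step 2: layers of large variance.** We use the Kolmogorov–Rogozin inequality [20]. Suppose that each of $L$ independent real random variables gives mass at most $1-p$ to every interval of length $\varepsilon$. Then their sum gives mass at most $C\rho/(\varepsilon\sqrt{pL})$ to every interval of length $\rho\ge\varepsilon$.

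Fix $\delta>0$ and suppose that $V_j>\delta$. Since $\mathbb E[(Y_j-1)^4]\le C$, Hölder's inequality gives $\mathbb E|Y_j-1|\ge4\varepsilon$ for some $\varepsilon=\varepsilon(\delta)\in(0,\frac12)$. The positive and negative parts of $Y_j-1$ therefore each have mean at least $2\varepsilon$. By Cauchy–Schwarz, the events $Y_j>1+\varepsilon$ and $Y_j<1-\varepsilon$ each have probability at least $\varepsilon^2/5$.

Replace the value $Y_j=0$ by $1/4$. This makes the logarithms finite and cannot decrease the concentration of their sum. No interval of length $\varepsilon$ meets both $(-\infty,\log(1-\varepsilon))$ and $(\log(1+\varepsilon),\infty)$. So, if $L_\delta$ is the number of layers with $V_j>\delta$,
$$Q\Big(\sum_j\log Y_j\Big)\le\frac{c(\delta,t)}{\sqrt{L_\delta}}\tag{12}$$
for a constant $c(\delta,t)$.

**Step 3: conclusion.** Pass to a subsequence along which $Q(\sum_j\log Y_j)$ tends to its limit superior. If $L_\delta$ is unbounded for some $\delta$, then the limit is $0$ by (12).

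Otherwise, we can let $\delta\to0$ so slowly that $L_\delta/n_*\to0$. Discard the first layer and the layers with $V_j>\delta$. Since $v_j\le5/n_*$ and $V_j\ge v_j$, the remaining layers have $\sum V_j\ge\sigma^2-o(1)$. Each has $V_j\le\delta$, so some subset $J$ of them satisfies the hypotheses of Step 1. The limit in (11) has a continuous distribution function, so the distribution functions converge uniformly. Therefore
$$Q\Big(\sum_j\log Y_j\Big)\le Q\Big(\sum_{j\in J}\log Y_j\Big)\to\mathbb P\big(|\mathcal N(0,\sigma^2)|\le t\big).\qquad∎$$

## E Proof of Theorem 7

Let $(u,u')$ be a uniform orthonormal pair in $\mathbb R^m$. Let $D$ mark the positive entries of $Au$, and set
$$Z_A=\mathrm{dist}(DAu',\mathbb R\,DAu)^2.$$
The matrix $D_jW_j$ maps $\mathrm{act}^{(j-1)}$ to $\mathrm{act}^{(j)}$. So only the component of $\xi^{(j-1)}$ orthogonal to $\mathrm{act}^{(j-1)}$ contributes to $T_j$. The argument for (9) now gives
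$$n_jT_j=n_{j-1}T_{j-1}Z_j,$$
where, given the shapes, the $Z_j$ are independent with the laws of $Z_{A_j}$.

**Part 1.** As in Appendix C, it suffices to show that every $n\times m$ matrix $A$ satisfies
$$\mathbb E[Z_A^2]\ge\frac{(m-1)(n+2)}{(m+1)(n-2)}\,\mathbb E[Z_A]^2.\tag{13}$$
Let $N$ be the number of positive entries of $Au$, so that $\mathbb E[N]\le n/2$. If $N\le1$, then $Z_A=0$. Otherwise, given $u$, we have $Z_A=\langle u',Hu'\rangle$ for a positive semidefinite operator $H$ on $u^\perp$ of rank at most $N-1$. Hence
$$\mathbb E[Z_A^2\mid u]=\frac{(\operatorname{tr}H)^2+2\operatorname{tr}(H^2)}{(m-1)(m+1)}\ \ge\ \frac{m-1}{m+1}\cdot\frac{N+1}{N-1}\,\mathbb E[Z_A\mid u]^2.$$
Put $f(x)=\max\big(0,\frac{x-1}{x+1}\big)$ for $x\ge0$. By Cauchy–Schwarz,
$$\mathbb E[Z_A]^2\le\frac{m+1}{m-1}\,\mathbb E[Z_A^2]\,\mathbb E[f(N)].$$
The tangent line to the concave function $\frac{x-1}{x+1}$ at $x=n/2\ge3$ is increasing and is nonnegative at $0$. It therefore lies above $f$ on $[0,\infty)$. This gives $\mathbb E[f(N)]\le f(n/2)=\frac{n-2}{n+2}$, which proves (13).

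For the antipodal shape, $N=n/2$ almost surely, and $H$ is a fixed multiple of a projection of rank $n/2-1$. So every step is an equality.

**Part 2.** The bounds $a\ge h$ and $b\ge2$ follow from (1) and part 1. For the third bound, we first estimate $\widetilde V(A)=\mathrm{Var}[Z_A]/\mathbb E[Z_A]^2$.

Use the notation of Appendix B, with $u=g/\|g\|$. Let $g'$ be an independent copy of $g$, and put $\widetilde F=\|DAg'\|^2$. Then $\mathbb E[\widetilde F]=1$, and
$$\widetilde S:=\mathrm{Var}[\widetilde F]=\sum_{i,k}w_iw_k\widetilde K(t_{ik})-1,$$
where
$$\widetilde K(t)=(1+2t^2)\Big(1+\frac2\pi\arcsin t\Big)=1+\frac2\pi t+2t^2+\tilde r(t).$$
Here $\tilde r$ is a power series in $t^3,t^5,\dots$ with nonnegative coefficients, and $\tilde r(1)=3-2/\pi$. In particular, $\widetilde S\le3S$ by (10).

Let $e$ be the direction of $\mathrm{ReLU}(Ag)$, with $e=0$ if that vector vanishes. Put $R=\langle g',A^Te\rangle^2$. Then $\widetilde F-R=\mathrm{dist}(DAg',\mathbb R\,DAg)^2$, which is $Z_A$ times an independent $\chi^2_{m-1}$ variable.

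We claim that $R$ is negligible. On the event $F\ge\frac12$, we have $\|A^Te\|^2=\|\nabla F\|^2/(4F)\le\|\nabla F\|^2$. The event $F<\frac12$ has probability at most $4S$, and on it $\|A^Te\|^4\le\|A\|_{\mathrm{op}}^4$. So Lemma 1 gives
$$\mathbb E[R^2]=3\,\mathbb E\|A^Te\|^4\le CS^2.$$
It follows that $\widetilde F-R$ has mean $1+O(S)$ and variance $\widetilde S+O(S^{3/2})$. Hence, whenever $S$ is below a small absolute constant,
$$1+\widetilde V(A)=\frac{m-1}{m+1}\Big(1+\widetilde S+O(S^{3/2})\Big).\tag{14}$$

Now let $\lambda=(\pi-2)/6$, which is chosen so that $\lambda r(1)+(1-\lambda)\tilde r(1)=2$. The function $2t^2+\lambda r(t)+(1-\lambda)\tilde r(t)$ is then nonnegative on $[-1,1]$ and equals $4$ at $t=1$. The linear terms of $K$ and $\widetilde K$ contribute a nonnegative amount to the energy. Keeping only the diagonal of what remains, we get
$$\lambda S+(1-\lambda)\widetilde S\ge4\sum_iw_i^2\ge\frac4n.\tag{15}$$
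We deduce that, for large $n$, every shape with $\mathbb E[Z_A]>0$ satisfies
$$\lambda\log\big(1+V(A)\big)+(1-\lambda)\log\big(1+\widetilde V(A)\big)\ \ge\ \frac4n-\frac2m-C\big(n^{-3/2}+m^{-2}\big).\tag{16}$$
Indeed, if $S\le4/n$, this follows from (7), (14) and (15). If $S>4/n$, then each of the two logarithms separately obeys the bound, the first by (7) and the second by (13).

Summing (16) over the layers gives $\lambda a+(1-\lambda)b\ge2$. This is the third inequality.

It remains to attain the segment. Take $m=n$ even. For the simplex shape, $S=O(1/n)$ and $\widetilde S=(5-2/\pi)/n+O(n^{-2})$. So Theorem 4 and (14) give
$$(nV,\ n\widetilde V)\to(3-8/\pi,\ 3-2/\pi).$$
For the antipodal shape, $S=4/n$, so (7) and part 1 give $(nV,n\widetilde V)\to(2,2)$. Normalized second moments multiply over the layers. Using simplex shapes in a fixed fraction of the layers, and antipodal shapes in the rest, therefore gives any convex combination of these two points. ∎
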